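# Sharp Comparisons of Graph Balancing and Push-Sum over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Makhdoumi and Ozdaglar proposed graph balancing as a replacement for push-sum in distributed averaging and subgradient methods. We determine how much this replacement can gain on a fixed strongly connected directed graph with $n$ nodes. The benchmark is lazy push-sum, in which each node keeps half of its mass. For averaging, with time measured uniformly over the starting round, balancing is at most $O(n)$ times faster. We construct graphs of out-degree at most four on which suitably initialized balancing takes $O(n)$ rounds and push-sum takes $\Omega(n^2)$. For scalar convex Lipschitz optimization the gain disappears. On every graph, for sufficiently small target error and non-increasing step sizes whose first term is not dominant, optimally scaled balancing needs $\Theta(n\pi_{\max})$ times as many iterations as push-sum in the worst case. Here $\pi_{\max}\ge 1/n$ is the largest stationary probability of the random walk on the graph.

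## I. Introduction

### A. Motivation

When links are one-way, an exchange that conserves the sum of the agents' values usually does not bring them to agreement. Push-sum [2], [3] corrects the resulting bias by a division. Graph balancing, introduced for subgradient methods by Makhdoumi and Ozdaglar [1], instead lets each node adjust how much it sends until its inflow and outflow agree.

It is shown in [1] that balancing averages geometrically fast and optimizes at rate $O(\log T/\sqrt T)$. The dependence of these bounds on the graph is left implicit. This raises two questions: what are the best possible constants, and can they be better than those of push-sum? Balancing changes only how long mass waits at each node, so one might expect no gain. We show that this expectation fails for averaging and holds for optimization.

### B. Related Works and Contribution

Later work has extended balancing in several directions, such as finite-rate communication [7]; see [5] for a survey of push-sum methods. We know of no earlier sharp comparison of the two approaches.

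**Averaging:** The closest work is by Boczkowski, Peres and Sousi [8]. They discovered that changing the holding probabilities of a walk on an Eulerian digraph can reduce its mixing time from order $n^2$ to order $n^{3/2}$. Their example desynchronizes two cycles. We use this idea at all dyadic scales and obtain a reduction from $n^2$ to $n$, produced by balancing weights (Theorem 2).

Theorem 1 shows that this factor $n$ over lazy push-sum is optimal. It also shows that no schedule of node weights, even a centrally designed one, gains more than $O(n\log^2 n)$. The main tool is Lemma 2, a discrete-time relative of Yao's steepest increase inequality [9]. Its proof applies Cauchy–Schwarz over sorted levels, in the spirit of Aldous and Shepp [10].

**Optimization:** The usual iteration bounds scale with an inverse spectral gap [4], [5]. Duchi, Agarwal and Wainwright [4] used linear objectives to show that this scaling is tight for dual averaging with symmetric weights, and we borrow that device. For smooth nonconvex problems, Liang et al. [6] prove lower bounds for the worst network with a given gap and skewness.

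We obtain matching bounds on each individual directed graph, for long horizons and the step sizes described in Theorem 3. They depend on one parameter, which is of order $n$ on the directed cycle, where the inverse spectral gap is of order $n^2$. They yield the exact leading constant of the consensus bound in [1] and the ratio $\Theta(n\pi_{\max})$ between the two methods. The parameter is a commute time in the sense of Lovász and Winkler [11]. That time averages of a nonreversible chain can settle long before the chain mixes is a theme of Chatterjee [12].

### C. Outline

Section II defines the algorithms, and Section III identifies their limiting weights. Section IV treats averaging, Section V treats optimization, and Section VI concludes.

### D. Basic Notations

A prime denotes transposition, $\mathbf 1$ is the all-ones vector, and $J=\mathbf 1\mathbf 1'/n$. For matrices, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the largest absolute row sum and column sum. We write $\operatorname{osc}(z)=\max_i z_i-\min_i z_i$. A vector $v$ is *zero-sum* if $\mathbf 1'v=0$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. Constants in $O_*(\cdot)$ may depend on the graph and the weights, and on nothing else.

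## II. Problem Setup and Algorithms

### A. Formulation

The agents minimize $F(x)=\frac1n\sum_i f_i(x)$ over $x\in\mathbb R$, where only agent $i$ knows $f_i$. The following assumptions hold throughout.

**Assumption 1.** The directed graph $G=(V,E)$ is fixed and strongly connected, has $n\ge2$ nodes, and has no loops.

**Assumption 2.** Each $f_i$ is convex and 1-Lipschitz, and $F$ has a minimizer $x^*\in[-1,1]$.

Let $d_i$ be the out-degree of $i$. Put $K_{ij}=1/d_j$ if $(j,i)\in E$, and $K_{ij}=0$ otherwise. Let $\pi$ be the probability vector with $K\pi=\pi$.

### B. Algorithms

Let $g_i(t)\in\partial f_i(x_i(t))$. In terms of the outflows $y_i(t)=d_iw_i(t)$, the *graph balancing* algorithm of [1] with node weights $w_i(t)$ is
$$
\begin{aligned}
x(t+1)&=Q(t)x(t)-\alpha(t)g(t),\qquad Q(t)=I-(I-K)\operatorname{diag}(y(t)),\\
y(t+1)&=\tfrac12(I+K)y(t).
\end{aligned}\tag{1}
$$
The mass $m=\mathbf 1'y(t)$ is conserved. We consider only *admissible* initial weights, meaning that $w(0)>0$ and $\sup_{i,t}y_i(t)<1$. Any positive initialization with $m<1$ is admissible.

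In *push-sum*, node $i$ sends a fixed fraction $c_i\in[\frac12,1)$ of its mass. With $C=I-(I-K)\operatorname{diag}(c)$,
$$
u(t+1)=Cu(t)-\alpha(t)g(t),\qquad h(t)=C^t\mathbf 1,\qquad x_i(t)=u_i(t)/h_i(t).\tag{2}
$$
The *lazy* choice is $c_i=1/2$, and the *standard* choice [3] is $c_i=d_i/(d_i+1)$. We evaluate subgradients before the exchange, as in (1).

**Definition 1 (Averaging times).** $T_{\rm bal}$ is the least $k$ such that
$$\|Q(s+k-1)\cdots Q(s)-J\|_\infty\le\tfrac14\quad\text{for all }s\ge0.$$
$T_{\rm push}$ is the least $k$ such that $\|\operatorname{diag}(h(k))^{-1}C^k-J\|_\infty\le\frac14$.

The uniformity in $s$ follows [1, Lemma 3].

**Definition 2 (Optimization error).** Start from $x(0)=0$ and put
$$S_1=\sum_{t<T}\alpha(t),\qquad S_2=\sum_{t<T}\alpha(t)^2,\qquad \hat x=\frac1{S_1}\sum_{t<T}\alpha(t)x(t).$$
Let $\Delta(x)=\frac1n\sum_i f_i(x_i)-F(x^*)$. Then $\operatorname{Err}$ is the supremum of $\max\{\Delta(\hat x),\operatorname{osc}(\hat x)\}$ over all objectives and all choices of subgradients.

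These are the objective gap and the consensus violation studied in [1]. Every agent $j$ satisfies $F(\hat x_j)-F(x^*)\le 2\operatorname{Err}$.

## III. Convergence of Weights

In the limit, both algorithms use multiples of the same Laplacian,
$$\Lambda=(I-K)\operatorname{diag}(n\pi).$$
Its kernel consists of the constant vectors, and its range consists of the zero-sum vectors. The following maximum is therefore attained.

**Definition 3.** $\Gamma=\max\{\operatorname{osc}(z):\|\Lambda z\|_\infty\le1\}$.

Since $(I+K)/2$ and $C$ are primitive, $y(t)$ and $h(t)$ converge geometrically. For balancing, let $B=\lim Q(t)$ and $h=\mathbf 1$. For push-sum, let $B=C$ and $h=\lim h(t)$. In both cases $h>0$, $\mathbf 1'h=n$ and $Bh=h$.

Set $H=\operatorname{diag}(h)$ and $M=H^{-1}BH$. Then $M$ is primitive and row stochastic, and $h'M=h'$. Let $\delta=\min\{\frac12,\min_iM_{ii}\}$. Thus $\delta=\frac12$ for lazy push-sum, and also for balancing when $m\pi_{\max}\le\frac12$.

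**Lemma 1.** *We have $H(I-M)=\beta\Lambda$, where:*

1. *for balancing, $\beta=m/n<1/(n\pi_{\max})$;*
2. *for push-sum, $\frac12\le\beta\le1$ and $h\le2n\pi$.*

*Moreover $\Gamma\ge1/(n\pi_{\min})$, and $\tau:=\Gamma/\beta$ satisfies $\tau\ge\max_i1/h_i\ge1$.*

*Proof.* Note that $H(I-M)=(I-B)H$. For balancing, $y(t)\to m\pi$, and admissibility gives $m\pi_{\max}<1$. For push-sum, $Ch=h$ says that $(c_ih_i)_i$ is in the kernel of $I-K$. Hence $c_ih_i=\beta n\pi_i$ with $\beta=\frac1n\sum_ic_ih_i$. This proves both items.

Each row of $\Lambda$ sums to zero, with diagonal entry $n\pi_i$ and all other entries nonpositive. So $(\Lambda z)_i\le n\pi_i\operatorname{osc}(z)$. Taking $\Lambda z$ to be a difference of two coordinate vectors gives $\Gamma\ge1/(n\pi_i)$. Finally, $\beta n\pi_i=h_i(1-M_{ii})\le h_i$. ∎

We write $\tau_{\rm bal}$ and $\tau_{\rm push}$ for the two values of $\tau$.

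## IV. Convergence of Averaging

### A. Preliminary Results

We first bound how fast the law of a Markov chain can still be moving at time $t$.

**Lemma 2.** *Let $P$ be an $n\times n$ row stochastic matrix with diagonal entries at least $\delta>0$. Then*
$$\|P^t(I-P)\|_\infty\le\frac{8n}{\delta t}\qquad(t\ge1).$$

*Proof.* Let $\mu_t=\mu_0P^t$, where $\mu_0$ is a probability row vector. By continuity we may assume $\mu_0>0$. Put
$$r_t(i)=\frac{\mu_t(i)}{\mu_{t+1}(i)}\le\frac1\delta,\qquad \chi_t=\sum_i\mu_{t+1}(i)(r_t(i)-1)^2\le\frac1\delta .$$
By Cauchy–Schwarz, $\|\mu_t-\mu_{t+1}\|_1\le\sqrt{\chi_t}$.

Fix $t$. Let $X$ have law $\mu_{t+1}$, and let $Y$ be the next state of the chain. Set $R=r_t(X)$ and $\tilde R=r_{t+1}(Y)$. Then $\mathbb E[R\mid Y]=\tilde R$, so
$$\chi_t-\chi_{t+1}=\mathbb E(R-\tilde R)^2.$$

For $a\ge0$, let $A=\{r_t>a\}$ and $\tilde A=\{r_{t+1}>a\}$, and define
$$\psi(a)=\mu_{t+1}(\tilde A)-\mu_{t+2}(\tilde A)=\mathbb E\big[(\tilde R-1)1_{\tilde R>a}\big].$$
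Since $\mathbb E\tilde R=1$, we have $0\le\psi\le\frac12\sqrt{\chi_{t+1}}$ and $\int_0^\infty\psi=\chi_{t+1}$.

Let $\sigma(a)$ be the probability that exactly one of $R,\tilde R$ exceeds $a$. Then $\mu_{t+1}(A)-\mu_{t+2}(\tilde A)\le\sigma(a)$. Restricting to the event $X=Y$ also gives $\delta\mu_{t+1}(A\triangle\tilde A)\le\sigma(a)$. Hence $\psi\le2\sigma/\delta$.

The values of $r_t$ and $r_{t+1}$ delimit fewer than $2n$ bounded intervals, with lengths $\ell_j$. On each of them $\psi$ and $\sigma$ take constant values $\psi_j$ and $\sigma_j$, and $\psi$ vanishes elsewhere. Since $|R-\tilde R|$ is the total length of the intervals between $R$ and $\tilde R$, we have $\sum_j\sigma_j\ell_j^2\le\mathbb E(R-\tilde R)^2$. Therefore
$$\chi_{t+1}^2=\Big(\sum_j\psi_j\ell_j\Big)^2\le\Big(\sum_j\psi_j\Big)\Big(\sum_j\psi_j\ell_j^2\Big)\le\frac{2n}{\delta}\sqrt{\chi_{t+1}}\,(\chi_t-\chi_{t+1}).$$

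Thus $\chi_t\ge(1+\epsilon)\chi_{t+1}$, where $\epsilon=\delta\sqrt{\chi_{t+1}}/(2n)\le1$. If $\chi_{t+1}>0$, the inequality $(1+\epsilon)^{-1/2}\le1-\epsilon/4$ gives
$$\chi_{t+1}^{-1/2}\ge\chi_t^{-1/2}+\frac{\delta}{8n}.$$
Iterating yields $\sqrt{\chi_t}\le8n/(\delta t)$. ∎

### B. Limits on the Gain

In this subsection, $\delta$, $h$, $H$ and $M$ refer to push-sum.

**Theorem 1.**

*(a) For every admissible initialization, $T_{\rm push}\le214\,nT_{\rm bal}/\delta$.*

*(b) Replace the weight update in (1) by arbitrary vectors $y(0),\dots,y(k-1)\in[0,1]^n$. If $\|Q(k-1)\cdots Q(0)-J\|_\infty\le\frac14$, then*
$$k\ge\Gamma/6\qquad\text{and}\qquad T_{\rm push}=O(kn\log^2n/\delta).$$

*Proof.* By Lemma 1, any zero-sum $v$ equals $H(I-M)z$ for some $z$ with $\operatorname{osc}(z)\le2\Gamma\|v\|_\infty$. After centering, $\|z\|_\infty\le\Gamma\|v\|_\infty$. Lemma 2 then gives
$$\|H^{-1}C^tv\|_\infty=\|M^t(I-M)z\|_\infty\le\frac{8n\Gamma}{\delta t}\|v\|_\infty.\tag{3}$$

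For an input with $\|x(0)\|_\infty\le1$, put $v_1=x(0)-Jx(0)$ and $v_2=\mathbf 1-h$. Both are zero-sum. The error of push-sum at node $i$ is
$$\frac{(H^{-1}C^tv_1)_i}{1+(H^{-1}C^tv_2)_i}.$$
It therefore suffices to make $\|H^{-1}C^tv_j\|_\infty\le\frac15$ for $j=1,2$.

(a) Let $k=T_{\rm bal}$ and $Q=\lim Q(t)$. Then $\|Q^k-J\|_\infty\le\frac14$. From $z-Jz=\sum_{t\ge0}Q^t(I-Q)z$ we obtain
$$\|z-Jz\|_\infty\le\tfrac43k\,\|(I-Q)z\|_\infty.$$
Consequently
$$n\pi_{\max}\Gamma\le\tau_{\rm bal}\le\tfrac83T_{\rm bal}.\tag{4}$$
Since $\|v_j\|_\infty\le2n\pi_{\max}$, inequality (3) shows that any $t\ge80n^2\pi_{\max}\Gamma/\delta$ suffices. Now apply (4).

(b) Let $\Phi=Q(k-1)\cdots Q(0)$. Telescoping gives $I-\Phi=(I-K)U$, where
$$U=\sum_{t<k}\operatorname{diag}(y(t))\,Q(t-1)\cdots Q(0)$$
is nonnegative and has column sums at most $k$. Its columns are exit frequencies, in the language of [11].

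For zero-sum $v$, put $v^\sharp=\sum_{r\ge0}\Phi^rv$, so that $v=(I-K)Uv^\sharp$. We have $\|\Phi^rv\|_\infty\le4^{-r}\|v\|_\infty$ and $\|\Phi^rv\|_1\le\min\{1,n4^{-r}\}\|v\|_1$. Hence
$$\|v^\sharp\|_\infty\le\tfrac43\|v\|_\infty,\qquad\|v^\sharp\|_1\le O(\log n)\|v\|_1.$$

Let $a=U\mathbf 1$ and $v_0=(I-K)a=(J-\Phi)\mathbf 1$. Then $\|v_0^\sharp\|_\infty\le\frac13$. The vector $a-Uv_0^\sharp$ lies in the kernel of $I-K$, so it equals $\gamma\pi$ for some $\gamma$, and entrywise
$$\tfrac23a\le\gamma\pi\le\tfrac43a.$$
Summing gives $\gamma\le\frac43nk$, and thus $a\le2kn\pi$.

For any zero-sum $v$, the vector with entries $z_i=(Uv^\sharp)_i/(n\pi_i)$ solves $\Lambda z=v$. By the bound on $a$, it satisfies $\|z\|_\infty\le\frac83k\|v\|_\infty$. This proves $\Gamma\le6k$.

Finally, $I-K=(I-C)\operatorname{diag}(c)^{-1}$. Lemma 2, applied to $C'$, gives
$$\|C^tv\|_1\le\frac{8n}{\delta t}\cdot2k\cdot O(\log n)\|v\|_1$$
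for zero-sum $v$. So the norm halves every $O(kn\log n/\delta)$ rounds. Since $\|v_j\|_1\le2n$, both $C^tv_1$ and $C^tv_2$ have norm at most one after $O(kn\log^2n/\delta)$ rounds. By (3), another $\lceil40n\Gamma/\delta\rceil$ rounds suffice. ∎

**Remark 1.** Balancing can also lose exponentially, whatever the weight update. Take the familiar graph with edges $(i,i+1)$ for $i<n$ and $(i,1)$ for $i>1$. Here $\pi_{\min}=\Theta(2^{-n})$, so part (b) and Lemma 1 give $k=\Omega(2^n/n)$. For lazy push-sum, all entries in the first row of $C$ are at least $\frac14$. Thus $\|C^tv\|_1\le(3/4)^t\|v\|_1$ for zero-sum $v$, and $T_{\rm push}=O(n)$.

### C. Graphs Attaining the Limit

**Theorem 2.** *Fix either the lazy or the standard version of push-sum. There are arbitrarily large strongly connected graphs, with in-degree equal to out-degree and at most four at every node, on which*
$$T_{\rm bal}=O(n)\qquad\text{and}\qquad T_{\rm push}=\Omega(n^2),$$
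*where balancing starts from $w_i(0)=1/8$.*

*Proof.* **Construction.** Take $(p,q)=(1,2)$ in the lazy case and $(p,q)=(4,7)$ in the standard case. Let $N=2^b$ be large. A *diamond* consists of two directed paths of length two with common ends and distinct middle nodes.

Take junction nodes $o_0,\dots,o_{b-1}$, and set $o_b=o_0$. Stage $k$ connects $o_k$ to $o_{k+1}$ by:

- two internally disjoint directed paths, each with $q2^k+1$ interior nodes;
- a chain of $p2^k+1$ diamonds, in which consecutive diamonds share an end node, called a *joint*.

In-degree and out-degree both equal four at junctions, two at joints, and one elsewhere. The number of nodes is $n=(2q+3p)(N-1)+5b=\Theta(N)$. The weights $w_i=1/8$ are admissible and balanced, so $Q(t)=Q$ is constant and doubly stochastic.

**Balancing is fast.** Regard $Q$ as the transition matrix of a walk along reversed edges. The walk stays at node $i$ for a geometric time with mean $8/d_i$. In each stage it chooses a path or the diamond chain, with probability $\frac12$ each. The mean times spent in the interior of stage $k$ are, respectively,
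$$8q2^k+8\qquad\text{and}\qquad12p2^k+8.$$
Their difference is $\kappa2^k$, where $\kappa=8q-12p\in\{4,8\}$.

Call a step into $o_0$ from another node an *arrival*, and call the interval between consecutive arrivals a *lap*. Given its route, a lap has mean duration $\mu+\kappa W$, where $\mu=O(N)$ is fixed. The binary digits of $W$ are the choices made in the stages, so $W$ is uniform on $\{0,\dots,N-1\}$. Every lap visits at least $N$ nodes of degree one.

Fix an integer constant $r$ with $rN\ge17n$. Let $Z$ be the duration of $r$ laps, and let $\mathcal I$ be the set of integers in $r\mu+\kappa[rN/3,\,2rN/3]$. Then $|\mathcal I|\ge16n$ and $\max\mathcal I=O(N)$. We claim that
$$\Pr(Z=s)=\Omega(1/N)\qquad\text{for all }s\in\mathcal I.\tag{5}$$

First, $W_1+\dots+W_r$ takes each integer value $j\in[rN/4,3rN/4]$ with probability $\Omega(1/N)$. Indeed, with constant probability $W_1,\dots,W_{r-1}$ all lie within $N/(8r)$ of $j/r$. The required value of $W_r$ then lies in $[N/8,7N/8]$ and has probability $1/N$.

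Next, condition on routes with $\sum_iW_i=j$. Write $Z=Z_1+Z_2$, where $Z_1$ is the sum of $N$ of the sojourns with mean 8. The remainder $Z_2$ is independent of $Z_1$ and has variance $O(N)$. By Chebyshev's inequality, it lies within $O(\sqrt N)$ of its mean with probability at least $\frac12$.

We apply the local limit theorem [13] to $Z_1$. For $N$ i.i.d. integer variables of span one and finite variance, it implies that their sum takes each integer value within a fixed multiple of $\sqrt N$ of its mean with probability $\Omega(N^{-1/2})$, once $N$ is large. So the conditional probability of $Z=s$ is $\Omega(N^{-1/2})$ whenever $|s-r\mu-\kappa j|\le\sqrt N$. For $s\in\mathcal I$, there are $\Omega(\sqrt N)$ such values of $j$ in $[rN/4,3rN/4]$. Summing over them proves (5).

From any node, the expected wait for the next arrival is at most $8n$. Hence any $16n$ consecutive positive times contain an arrival with probability at least $\frac12$. For $s>\max\mathcal I$, condition on the first arrival in the window $s-\mathcal I$ and apply (5). From any initial node, an arrival then occurs at time $s$ with probability $\Omega(1/N)$.

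Put $t=\max\mathcal I+N$. Arrivals are more than $N$ steps apart, so at most one occurs at the times $t-N+1,\dots,t$. Thus every row of $Q^t$ satisfies
$$Q^t(i,\cdot)\ge\gamma\cdot\frac1N\sum_{s<N}Q^s(o_0,\cdot)$$
for an absolute constant $\gamma>0$. This common lower bound gives $\|Q^{jt}-J\|_\infty\le2(1-\gamma)^j$, and so $T_{\rm bal}=O(n)$.

**Push-sum is slow.** The sum of $1/c_i$ over the interior of a route through stage $k$ does not depend on the route. It equals $4\cdot2^k+2$ in the lazy case and $14\cdot2^k+2$ in the standard case. There are therefore a number $\ell=\Theta(N)$ and phases $\theta_i\in\mathbb R/\ell\mathbb Z$, winding once per lap, such that $\theta_j=\theta_i+1/c_i$ on every edge $(i,j)$.

Let $\omega=2\pi/\ell$, with $\pi$ here denoting the usual constant, and let $\phi_j=e^{\mathrm i\omega\theta_j}$. Then
$$(C'\phi)_j=\phi_j\big(1-c_j+c_je^{\mathrm i\omega/c_j}\big).$$
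The last factor is within $2\omega^2$ of $e^{\mathrm i\omega}$, since the two agree to first order in $\omega$. Telescoping gives $\|(C')^t\phi-e^{\mathrm i\omega t}\phi\|_\infty\le2\omega^2t$. Hence
$$\tfrac1n|\phi'C^t\bar\phi|\ge1-2\omega^2t.\tag{6}$$

We also have $\sum_j\phi_j=O(b)$. To see this, divide the interior nodes of a stage into five families: the two paths, the two sides of the diamonds, and the joints. The phases in each family form an arithmetic progression whose step is independent of $k$. It spans the arc from $\theta_{o_k}$ to $\theta_{o_{k+1}}$, up to $O(1)$. The sum of $\phi$ over the family is thus the integral of $e^{\mathrm i\omega\theta}$ over that arc, divided by the step, plus $O(1)$. The arcs cover the circle once, so the integrals cancel.

At $t=T_{\rm push}$, it follows that $|(C^t\bar\phi)_i|\le h_i(t)\big(\frac14+O(b/n)\big)$. Since $\sum_ih_i(t)=n$, the left side of (6) is at most $\frac14+o(1)$. Therefore $T_{\rm push}=\Omega(\omega^{-2})=\Omega(n^2)$. ∎

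**Remark 2.** These arguments also determine the largest order of the effect found in [8]. In the lazy case, $C'$ is the lazy simple random walk, and $\phi$ is an eigenvector whose eigenvalue has modulus $\cos\omega$. Its mixing time is therefore $\Omega(n^2)$. The walk $Q'$ differs only in having holding probabilities $\frac12,\frac34,\frac78$. It mixes in $O(n)$ steps, by the proof above with the edges reversed.

Conversely, let $P_1,P_2$ be irreducible $n$-state chains that differ only in their holding probabilities, all in $[\delta,1-\delta]$. If $P_1$ mixes in $k$ steps, every zero-sum row vector $v$ equals $\xi(I-P_1)$ with $\|\xi\|_1=O(k)\|v\|_1$. It then equals $\tilde\xi(I-P_2)$ with $\|\tilde\xi\|_1\le\|\xi\|_1/\delta$. By Lemma 2, $P_2$ mixes in $O(nk/\delta^2)$ steps.

## V. Convergence of Subgradient Algorithms

We treat (1) and (2) together, using the notation of Section III. The step sizes are positive and non-increasing. Put
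$$\eta=\alpha(0)/\sqrt{S_2},\qquad\varrho=\eta(1+S_2).$$
Each of $\alpha(0)$, $\alpha(0)^2$ and $\alpha(0)\sqrt{S_2}$ is at most $\varrho$.

### A. Preliminary Results

The next lemma controls the effect of the weights not yet having converged.

**Lemma 3.** *If all $|g_i(t)|\le L$, then*
$$x(t+1)=Mx(t)-\alpha(t)H^{-1}g(t)+e(t),\qquad\sum_t(t+1)\|e(t)\|_\infty=O_*(L\alpha(0)).\tag{7}$$
*Moreover, $\sum_{t<T}\alpha(t)\operatorname{osc}(x(t))=O_*(LS_2)$, and*
$$\|x(t)\|_\infty\le L\sum_{s<t}\alpha(s)+O_*(L\alpha(0)).\tag{8}$$

*Proof.* Column stochasticity gives $\|x(t)\|_\infty=O_*(Lt\alpha(0))$. For push-sum this also uses $\inf_{i,t}h_i(t)>0$. The coefficients of the recursion for $x(t)$ converge geometrically to $M$ and $H^{-1}$. Hence $\|e(t)\|_\infty=O_*(\lambda^t(t+1)L\alpha(0))$ for some $\lambda<1$, which proves (7).

Since $M$ is primitive, after increasing $\lambda<1$ we also have
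$$\operatorname{osc}(x(t))=O_*\Big(\sum_{s<t}\lambda^{t-1-s}\big(L\alpha(s)+\|e(s)\|_\infty\big)\Big).$$
Multiply by $\alpha(t)\le\alpha(s)$ and sum to obtain the second claim. The same display gives $\operatorname{osc}(x(t))=O_*(L\alpha(0))$. The weighted mean $h'x(t)/n$ moves by at most $L\alpha(t)+\|e(t)\|_\infty$ in each round, so (8) follows. ∎

### B. Optimality Convergence

**Lemma 4.** *We have*
$$\Delta(\hat x)\le\frac{1+(1+1/\delta)\tau S_2+O_*(\varrho)}{2S_1},\qquad\max_{t\le T}\|x(t)\|_\infty=O_*\big(1+\sqrt{S_2}\big).$$

*Proof.* Let $\|z\|_h^2=\frac1n\sum_ih_iz_i^2$ and $\xi(t)=x(t)-x^*\mathbf 1$. We omit the time index where it is clear. Since $h'M=h'$,
$$\|\xi\|_h^2-\|M\xi\|_h^2=\frac1n\sum_{i,j}h_iM_{ij}\big(\xi_j-(M\xi)_i\big)^2\ge\delta\|\xi-M\xi\|_h^2.$$
Lemma 1 gives $\|H^{-1}g\|_h^2\le\tau$, and so
$$\tfrac{2\alpha}{n}g'(\xi-M\xi)\le\delta\|\xi-M\xi\|_h^2+\alpha^2\tau/\delta.$$
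Convexity gives $g'\xi/n\ge\Delta(x)$. Expanding the square and combining these bounds,
$$\|M\xi-\alpha H^{-1}g\|_h^2\le\|\xi\|_h^2-2\alpha\Delta(x)+(1+1/\delta)\tau\alpha^2.$$

Adding $e(t)$ inside the norm increases the left side by at most $2\|e(t)\|_h\|\xi(t+1)\|_h$. By (7) and (8), these increments sum to $O_*(\alpha(0)+\alpha(0)^2)$. Therefore, for all $t\le T$,
$$\|\xi(t)\|_h^2+2\sum_{s<t}\alpha(s)\Delta(x(s))\le1+(1+1/\delta)\tau S_2+O_*(\varrho).$$
Taking $t=T$ and using convexity of $\Delta$ proves the first claim. For the second, use $\Delta(x)\ge-\operatorname{osc}(x)$ and Lemma 3 to get $\|\xi(t)\|_h^2=O_*(1+S_2)$. ∎

### C. Consensus in Estimates

We average the recursion before taking norms. This is what makes $\tau$, rather than the averaging time, the leading coefficient.

**Lemma 5.** *We have*
$$S_1\,\beta\Lambda\hat x=-\sum_{t<T}\alpha(t)^2g(t)+O_*(\varrho).\tag{9}$$
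*The worst-case value of $\operatorname{osc}(\hat x)$ equals $(\tau S_2+O_*(\varrho))/S_1$.*

*Proof.* By (7) and Lemma 1,
$$\beta\Lambda x(t)=H\big(x(t)-x(t+1)+e(t)\big)-\alpha(t)g(t).$$
Multiply by $\alpha(t)$ and sum over $t<T$. Summation by parts and monotonicity give
$$\Big\|\sum_{t<T}\alpha(t)(x(t)-x(t+1))\Big\|_\infty\le2\alpha(0)\max_{t\le T}\|x(t)\|_\infty=O_*(\varrho),$$
by Lemma 4. The terms containing $e(t)$ contribute $O_*(\alpha(0)^2)$. This proves (9), and the upper bound on $\operatorname{osc}(\hat x)$ follows from Definition 3.

For the lower bound, choose $z$ with $\operatorname{osc}(z)=\tau$ such that $v=\beta\Lambda z$ satisfies $\|v\|_\infty\le1$. Since $v$ is zero-sum, the functions $f_i(x)=-v_ix$ satisfy Assumption 2. Equation (9) becomes $\beta\Lambda(S_1\hat x-S_2z)=O_*(\varrho)$. Hence $S_1\operatorname{osc}(\hat x)=\tau S_2+O_*(\varrho)$. ∎

### D. Convergence Rate: Choice of Step Size and Weights

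**Theorem 3.** *Fix a graph and either algorithm, with its weights. There is $\eta_0>0$, depending on these, with the following property. For every horizon $T$ and all positive non-increasing step sizes satisfying*
$$S_1\ge1,\qquad\alpha(0)\le\eta_0\sqrt{S_2},\tag{10}$$
*we have*
$$\frac{1+\tau S_2}{32\,S_1}\le\operatorname{Err}\le\frac{1+\tau S_2}{\delta\,S_1}.$$
*In particular, all such step sizes have $\operatorname{Err}\ge\frac1{16}\sqrt{\tau/T}$. For sufficiently large $T$, the constant step $(\tau T)^{-1/2}$ satisfies (10) and has $\operatorname{Err}\le\frac2\delta\sqrt{\tau/T}$.*

*Proof.* Choose $\eta_0$ so small that the $O_*(\varrho)$ terms in Lemmas 4 and 5 are at most $(1+\tau S_2)/16$ in absolute value. The upper bound follows, since $\delta\le\frac12$. Lemma 5 also gives
$$\operatorname{Err}\ge\frac{15\tau S_2-1}{16S_1}.$$

Next take $f_i(x)=L|x-1|$ for all $i$, with $L=1/(4S_1)$. We have $\alpha(0)\le\eta_0S_1$. For small enough $\eta_0$, inequality (8) therefore gives $\|x(t)\|_\infty\le2LS_1=\frac12$ for all $t\le T$. Thus $\operatorname{Err}\ge L/2=1/(8S_1)$. Averaging the two lower bounds gives the stated one.

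Finally, $1+\tau S_2\ge2\sqrt{\tau S_2}$ and $S_1\le\sqrt{TS_2}$. Both are equalities for the stated constant step. ∎

The second condition in (10) holds for $\alpha(t)=a(t+1)^{-\nu}$, with any $a>0$ and $0\le\nu\le\frac12$, once $T$ is large. For the step size used in [1], we have $\eta\to0$, $S_1\sim2\sqrt T$ and $S_2\sim\ln T$. Lemma 5 then gives the sharp form of the consensus bound in [1, Theorem 3].

**Corollary 1.** *Fix a graph and an admissible initialization. With $\alpha(t)=1/\sqrt{t+1}$, the worst-case consensus violation of balancing is*
$$(1+o(1))\,\frac{n\Gamma}{2m}\,\frac{\ln T}{\sqrt T}\qquad(T\to\infty).$$

**Corollary 2.** *Fix a graph and an admissible initialization, and let $\varepsilon>0$ be sufficiently small. With the best step sizes allowed by Theorem 3, the number of iterations needed for $\operatorname{Err}\le\varepsilon$ is:*

1. *$\Theta(\Gamma/\varepsilon^2)$ for lazy push-sum;*
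2. *$\Omega(n\pi_{\max}\Gamma/\varepsilon^2)$ for balancing;*
3. *$\Theta(n\Gamma/(m\varepsilon^2))$ for balancing with $m\pi_{\max}\le\frac12$.*

*The lower bound in item 2 is attained, up to a constant, by $w_i(0)=\pi_i/(2d_i\pi_{\max})$.*

*Proof.* By Lemma 1, $\Gamma\le\tau_{\rm push}\le2\Gamma$ and $\tau_{\rm bal}=n\Gamma/m\ge n\pi_{\max}\Gamma$. Apply Theorem 3, whose lower bound does not involve $\delta$. The last initialization is stationary and has $m=1/(2\pi_{\max})$. ∎

The ratio $n\pi_{\max}$ ranges from $1$ on a directed cycle to order $n$ on a bidirected star. The choice $w_i(0)=1/(2nd_i)$ requires no knowledge of $\pi$ and gives a ratio of $\Theta(n)$ on every graph. The initialization in [1, Lemma 2] has $n/m\ge(d^*)^{2D}$, where $d^*$ is the largest out-degree and $D$ is the diameter.

**Remark 3.** The same orders hold for the error $\max_jF(\hat x_j)-F(x^*)$. It is at most $2\operatorname{Err}$, and the lower bound $1/(8S_1)$ applies unchanged. For the remaining term, take $f_i(x)=-v_ix/2+|x|/4$, with $v$ as in Lemma 5. Equation (9) gives $S_1\operatorname{osc}(\hat x)\ge\tau S_2/4-O_*(\varrho)$. Since $F(x)=|x|/4$, some agent has error at least $\operatorname{osc}(\hat x)/8$.

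**Remark 4.** On the directed cycle, $(\Lambda z)_i=z_i-z_{i-1}$, so $\Gamma=\lfloor n/2\rfloor$. For small $\varepsilon$, both optimally tuned methods need $\Theta(n/\varepsilon^2)$ iterations, although the inverse spectral gap is of order $n^2$. On the graphs of Theorem 2, $m=\Theta(n)$. There the two methods tie for optimization, up to constants, while their averaging times differ by a factor of order $n$.

## VI. Conclusion

Relative to lazy push-sum, the largest gain of graph balancing in averaging time is of order $n$, and it occurs on graphs of bounded degree. For worst-case subgradient optimization at small error, under the step-size conditions of Theorem 3, optimally scaled balancing instead loses a factor of order $n\pi_{\max}$. We have not determined whether the factor $\log^2n$ in Theorem 1(b) is needed, or how the threshold $\eta_0$ in Theorem 3 depends on the graph.
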